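# The Price of Closing the Modality Gap: Divergence Budgets, Information Profiles, and a Half-Loss Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2026) find a negative symmetric KL divergence between the modality marginals in the large-batch InfoNCE energy, and suggest controlling it. We determine how much this control can cost. For arbitrary data and $N$ negatives, we construct encoders within a given divergence budget whose excess loss is bounded by an explicit functional of the pointwise mutual information (PMI). We prove a lower bound that matches up to shifts of $O(\log\log N)$. It holds in every dimension and at every temperature, on exchangeable data with essentially any prescribed PMI distribution. For constant PMI, a divergence of half the optimal loss always suffices to first order, and it can be necessary. Smaller budgets then lose information linearly, and an overlap $\eta$ between the marginals loses a fraction $\eta^2$ of it. In contrast, when the PMI is slightly above $\log N$, the marginals can be made identical at vanishing loss.

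## 1 Introduction

Contrastively trained image and text encoders usually produce different embedding distributions (Radford et al., 2021; W. Liang et al., 2022). Cai et al. (2026) trace this modality gap to the objective: at large batch size and low temperature, the symmetric InfoNCE energy contains the symmetric KL divergence of the two marginals with a negative sign. They associate the gap with heterogeneity between the modalities, and suggest objectives that regulate the divergence. How much divergence does a good pair of encoders need, and what is lost when less is allowed?

Their decomposition does not answer this. It varies the marginals while holding the alignment potentials fixed, whereas changing an encoder changes both. We therefore minimize the actual loss over all encoders subject to a constraint on the marginals.

The worst-case answer depends only on the distribution of the PMI. Suppose for illustration that the PMI is a constant $I$, and that both $I$ and the optimal loss $L^*\approx\log N-I$ are of order $\log N$. The worst-case fraction of $I$ that is lost is then, asymptotically,

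$$
\Big(1-\frac{2D}{L^*}\Big)_+\ \text{ if the symmetric KL is at most }D,
\qquad
\eta^2\ \text{ if the marginals have overlap at least }\eta .
$$

The lower bound comes from self-similarity. When the pairing is an expander, informative logits require embeddings with very large same-class similarity. If the marginals are close, some negatives resemble the anchor's own class, and that similarity enters the softmax denominator. The gap is what keeps such negatives out of the batch.

**Contributions.** We prove (i) upper bounds for arbitrary data under exact matching, a KL budget, or an overlap constraint; (ii) matching lower bounds for every PMI profile, on data whose modalities are exchangeable; (iii) an all-or-nothing transition for divergence regularization; and (iv) a non-asymptotic divergence bound for the large-batch energy.

## 2 Problem Setup

**Data and encoders.** A positive pair $(X,Y)$ has law $r$ on a product of standard Borel spaces, with marginals $p_X,p_Y$. Measurable encoders give $Z=f(X)$ and $W=g(Y)$ in a common space, with laws $q_1,q_2$. Logarithms are natural, $t_\pm=\max\{\pm t,0\}$, and $\mathbb E[\,\cdot\,;E]$ denotes $\mathbb E[\,\cdot\,\mathbf 1_E]$.

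**Assumption 2.1 (Data).** The marginals are non-atomic and $r\ll p_X\otimes p_Y$. The PMI is $\imath=\log\frac{dr}{d(p_X\otimes p_Y)}$.

A law on finitely many *classes* is included by attaching an independent uniform nuisance variable to each modality. We then write $X,Y$ for the classes. An encoder is a function of the class and of private randomness.

**Assumption 2.2 (Similarity).** The logit $k=\mathrm{sim}/\tau$ has the form
$$k(z,w)=\langle\psi(z),\psi(w)\rangle+\zeta(z)+\zeta(w),$$
where $\psi$ maps into a separable Hilbert space and $\psi,\zeta$ are bounded and measurable.

This covers both the cosine and the RBF regime of Cai et al., in every dimension and at every temperature $\tau$. Our constructions use only cosine similarity on spheres.

**Objective and gap measures.** Fix $N\ge8$ and put $\Lambda=\log N$. With independent negatives $W_1,\dots,W_N\sim q_2$, let
$$\ell_1=\log\Big(1+\sum_{j=1}^N e^{k(Z,W_j)-k(Z,W)}\Big).$$
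Define $\ell_2$ by exchanging the modalities, and set $\mathcal L_N=\frac12\mathbb E(\ell_1+\ell_2)$. We measure the gap by
$$
D^{\rm Sym}=\tfrac12\big(\mathrm{KL}(q_1\|q_2)+\mathrm{KL}(q_2\|q_1)\big),\qquad
\mathrm{Ov}=\int\min\{dq_1,dq_2\}.
$$
The best classifier of an embedding's modality has balanced error $\mathrm{Ov}/2$.

Let $L^*$ be the infimum of $\mathcal L_N$ over all embedding spaces, encoders, and logits satisfying Assumption 2.2. Let $L^{\rm KL}(D)$ and $L^{\rm ov}(\eta)$ be the infima subject to $D^{\rm Sym}\le D$ and $\mathrm{Ov}\ge\eta$, respectively.

**Definition 2.3 (Information profile).** With expectations under $r$, set
$$
h=\min\{\imath_+,\Lambda\},\qquad A=\Lambda-\mathbb Eh,\qquad G(u)=\mathbb E[\,h\,;\ \imath\le\Lambda-u\,].
$$
Let $\breve G$ be the greatest convex minorant of $G$ on $[0,\infty)$. Equivalently, $\breve G(u)$ is the infimum of $\mathbb EG(U)$ over random variables $U\ge0$ with mean $u$ and at most two values.

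Thus $G(u)$ is the information carried by pairs whose PMI falls at least $u$ short of $\log N$. Both $G$ and $\breve G$ are nonincreasing and vanish for $u\ge\Lambda$.

**Proposition 2.4 (Unconstrained baseline).** $A-1\le L^*\le A+\log3$.

## 3 Arbitrary Data: Exact Matching and Divergence Budgets

The results of this section hold for every law satisfying Assumption 2.1. They and Proposition 2.4 are proved in Appendix B.

### 3.1 Exact Matching below a Critical Batch Size

**Theorem 3.1 (Identical marginals).** For every $T>0$,
$$L^{\rm KL}(0)\le\log(N+1)\,\mathbb P(\imath\le T)+(4T+1)Ne^{-T}.$$

If $\imath>\Lambda+\log\Lambda+v$ almost surely and $v\to\infty$, the bound tends to zero. No compatibility between the two conditional laws is needed.

### 3.2 Approximate Matching at Every Batch Size

**Theorem 3.2 (KL budget).** For every $D\ge0$,
$$L^{\rm KL}(D+\log\Lambda)\le A+\breve G(2D)+6.$$

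**Theorem 3.3 (Prescribed overlap).** For every $\eta\in[0,1]$,
$$L^{\rm ov}(\eta)\le A+\eta^2G(-\log\Lambda)+7.$$

> **Takeaway 1 (What a gap buys).** A symmetric divergence of about $u/2$ suffices to keep the information of every pair whose PMI exceeds $\log N-u$.

## 4 Scrambled Data: Matching Lower Bounds and Regularization

We now show that Theorems 3.2 and 3.3 are sharp. In Sections 4.1 and 4.2 we assume $\Lambda\ge14$. Proofs are in Appendix C.

### 4.1 Hard Data with Any Information Profile

**Definition 4.1 (Scrambled law).** Let $r$ be a law on $[n]\times[n]$ with uniform marginals, and let $P=nr$. For integers $i\ge0$, the *layer* $P_i$ keeps the entries of $P$ in $(e^{-i-1},e^{-i}]$ and sets the others to zero. The law is *scrambled at batch size $N$* if the following hold.

1. For each $i\le\log n$, all row and column sums of $P_i$ equal one number $\pi_i$, and
$$\big\|P_i-\pi_i\mathbf 1\mathbf 1^\top/n\big\|_{\rm op}\le\Lambda e^{-i/2}.$$
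2. We have $n\le N$, and either $N\le2n$ or all entries of $P$ are at most $\Lambda^{-30}$.

**Proposition 4.2 (Genericity and arbitrary profiles).** Let $n=2^m\in(N/2,N]$.

(a) Let $X$ be uniform on $\mathbb F_2^m$, and let $\xi\in\mathbb F_2^m$ be independent noise with any law. For all but a $1/N$ fraction of the permutations $\varpi$ of $\mathbb F_2^m$, the pair $(X,Y)$ with $Y=X+\varpi(\xi)$ is scrambled.

(b) For any random variable $h_0\in[0,\Lambda]$, the noise law can be chosen so that, under some coupling, $|h-h_0|\le2\log\Lambda+1$ with probability at least $1-2/\Lambda$.

For these laws $(X,Y)$ and $(Y,X)$ are identically distributed.

### 4.2 The Divergence–Loss Frontier

Given encoders, let $d=\log(dq_1/dq_2)\in[-\infty,\infty]$, defined using densities with respect to $q_1+q_2$. For independent $Z'\sim q_1$ and $W'\sim q_2$, put
$$\Delta=d(Z')_++d(W')_-.$$

**Theorem 4.3 (Lower bound).** On a scrambled law, all encoders satisfy
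$$\mathcal L_N\ge A+\mathbb E\,G(\Delta+30\log\Lambda+3)-4\log\Lambda-10.\tag{1}$$
Consequently,
$$L^{\rm KL}(D)\ge A+\breve G(2D+30\log\Lambda+4)-4\log\Lambda-10,\tag{2}$$
$$L^{\rm ov}(\eta)\ge A+\eta^2G(32\log\Lambda+3)-4\log\Lambda-12.\tag{3}$$

These bounds differ from Theorems 3.2 and 3.3 by $O(\log\log N)$, in the loss and in the argument of the profile. By Proposition 4.2(b), every distribution of $h$ occurs among scrambled laws at the same resolution.

**Corollary 4.4 (Half-loss law).** Let $N\to\infty$ along scrambled laws with almost surely constant PMI $I$, where $I/\Lambda\to1-c$ and $c\in(0,1)$. Then $L^*/\Lambda\to c$. Uniformly in $\delta\ge0$ and $\eta\in[0,1]$,
$$
\frac{L^{\rm KL}(\delta\Lambda)}{\Lambda}\to c+(1-c)\Big(1-\frac{2\delta}{c}\Big)_+,\qquad
\frac{L^{\rm ov}(\eta)}{\Lambda}\to c+(1-c)\eta^2 .
$$

For example, take $\xi$ uniform on $\lceil N^c\rceil$ points in Proposition 4.2.

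**Corollary 4.5 (All-or-nothing regularization).** In the same setting, fix $\lambda>0$ and put $\lambda_*=2(1-c)/c$. Consider encoders within $o(\Lambda)$ of the infimum of $\mathcal L_N+\lambda D^{\rm Sym}$.

- If $\lambda<\lambda_*$, then $\mathcal L_N\sim L^*$, $D^{\rm Sym}\sim L^*/2$, and $\mathrm{Ov}\to0$.
- If $\lambda>\lambda_*$, then $\mathcal L_N\sim\log N$, as for constant encoders.

### 4.3 The Large-Batch Energy

As $N\to\infty$ with the encoders fixed, $\log N-\mathcal L_N$ converges to
$$
\mathcal S=\mathbb Ek(Z,W)-\tfrac12\mathbb E\log\!\int e^{k(Z,w)}q_2(dw)-\tfrac12\mathbb E\log\!\int e^{k(z,W)}q_1(dz).
$$
In the setting of Cai et al. (2026, Theorem 4.1), this is $-\mathcal J_\tau^{\rm Sym}-\log V_\kappa(\tau)$, the negative of their energy up to a constant.

**Proposition 4.6 (Large-batch divergence bound).** Suppose $X,Y$ range over finitely many classes and have maximal correlation $\rho$. All encoders satisfy
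$$\mathcal S\le\rho\Big(\frac{H(X)+H(Y)}2+D^{\rm Sym}\Big).$$

> **Takeaway 2 (What forces a gap).** Exchangeable data can force asymptotically disjoint marginals, while arbitrarily heterogeneous data allow identical marginals below the critical batch size. In the worst case, the cost is set by how far the PMI falls short of $\log N$.

## 5 Example: Points and Lines

Let $(X,Y)$ be a uniformly random incident point–line pair in a projective plane of order $Q$, and let $Q\to\infty$. There are $n=Q^2+Q+1$ classes per modality. The incidence matrix $M$ satisfies $MM^\top=Q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$, so
$$\rho=\frac{\sqrt Q}{Q+1}\le\frac1{\sqrt{Q+1}},\qquad \imath\equiv\log\frac n{Q+1}>\log Q.$$

**Small batches.** If $N=o(Q/\log Q)$, Theorem 3.1 with $T=\log Q$ gives identical marginals and vanishing loss.

**Intermediate batches.** If $N=Q^{t+o(1)}\ge n$ for a fixed $t\ge2$, the law is scrambled. A loss of $(1+o(1))L^*$ requires vanishing overlap. The least divergence that permits it is $(\frac{t-1}2+o(1))\log Q$.

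**The large-batch limit.** By Proposition 4.6, keeping half the information requires $D^{\rm Sym}\ge\frac12\sqrt Q\log Q-\log n$. The budget $D^{\rm Sym}\le\sqrt Q$ forces $\mathcal S\le2$ for large $Q$. Yet Theorem 3.2 gives
$$\log N-L^{\rm KL}(\sqrt Q)\ge\log Q-6\qquad\text{for } n\le N\le e^{\sqrt Q}.$$
So the large-batch limit, which Cai et al. establish pointwise, has worst-case error at least $\log Q-8$ on this class of encoders, even with $\lfloor e^{\sqrt Q}\rfloor$ negatives.

## 6 Related Work

**Origins of the modality gap.** The question and the divergence studied here come from Cai et al. (2026). Our results do not conflict with their theorems. Other accounts point to initialization (W. Liang et al., 2022), information imbalance (Schrodi et al., 2025), subspace constraints (Yi et al., 2025), and training dynamics (Chowers et al., 2026). Mager et al. (2026) observe a gap between two encoders of identically distributed views and relate it to ranking errors at low temperature. Theorem 4.3 forces a gap for all near-optimal encoders, whatever their capacity.

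**Costs of closing the gap.** The closest earlier lower bound we know is Theorem 3.1 of Jiang et al. (2023): the pairwise identity $Z=W$ loses modality-specific information about a downstream label. We constrain only the marginals, bound the contrastive loss itself, and give matching constructions. Zhao et al. (2022) characterize related trade-offs between invariance and accuracy in supervised prediction. Yin et al. (2026) add a Cauchy–Schwarz divergence to InfoNCE. Chowers et al. (2026) show that orthogonal translations preserve nearest neighbors, and C. Liang et al. (2026) show that aligning mean directions can create hubs. The decoy outputs in our proof of Theorem 3.2 resemble the mixing of modalities within a batch used by Mager et al.

**Mathematical tools.** Proposition 2.4 is a version of the familiar relation between InfoNCE and mutual information (van den Oord et al., 2018; Poole et al., 2019). Thresholding the PMI follows the information-spectrum method (Verdú and Han, 1994). Neyshabur and Srebro (2015) compare symmetric and asymmetric hashing for inner products, and we adapt their padding onto a sphere. We also use maximal correlation (Witsenhausen, 1975), expander mixing (Alon and Chung, 1988), random Cayley graphs (Alon and Roichman, 1994), and purification (Dvoretzky et al., 1951).

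## 7 Conclusion

We determined the worst-case trade-off between symmetric InfoNCE and cross-modal divergence for every information profile, up to $O(\log\log N)$ shifts. Closing the gap is nearly free when the batch is small compared with the exponential of the PMI. For larger batches it can cost almost all the shared information, and no choice of penalty weight avoids this.

## A Lemmas

### A.1 Tools for the Constructions

**Lemma A.1 (Reduction).** For the upper bounds in Proposition 2.4 and Section 3, it suffices to treat finitely many classes, with randomized encoders taking finitely many values in a Euclidean space and logit $\langle z,w\rangle$.

*Proof.* **Step 1: Normalization.** Choose $\tau$ with $\tau\|z\|^2\le1$ for all outputs of both encoders. Replace each output by
$$\big(\sqrt\tau z,\ \sqrt{1-\tau\|z\|^2}\,e_J\big),$$
where $J$ is private and uniform on $[M]$. These are unit vectors. Their cosine logits in a batch equal the original logits except with probability at most $(N+1)/M$. Each batch loss is at most $\log(N+1)+2/\tau$, so the expected loss converges to the original one as $M\to\infty$. Both marginals pass through the same Markov kernel. Hence $D^{\rm Sym}$ does not increase and $\mathrm{Ov}$ does not decrease.

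**Step 2: Discretization.** Take increasing finite partitions generating the two Borel $\sigma$-algebras. Let $\varrho_m$ be the conditional expectation of $e^{\imath}$ under $p_X\otimes p_Y$, given the level-$m$ cells. It is the density ratio of the cell labels. By martingale convergence, $\varrho_m\to e^\imath$ almost everywhere and in $L^1$. Bounded convergence and reverse Fatou give, for the quantities associated with the cell labels,
$$A_m\to A,\qquad\limsup G_m(u)\le G(u),\qquad\limsup\mathbb P(\imath_m\le T)\le\mathbb P(\imath\le T).$$
The two-point formula then gives $\limsup\breve G_m(u)\le\breve G(u)$.

**Step 3: Removing the randomness.** Fix randomized encoders of the level-$m$ labels, and let $m'>m$. By non-atomicity, split each level-$m'$ cell in the proportions of its output distribution. This defines deterministic encoders with exactly the same marginals. Under $\varrho_{m'}\,(p_X\otimes p_Y)$ they also have the same joint law as the randomized encoders. The loss is bounded independently of $m'$, so its value under $r$ converges to the randomized loss as $m'\to\infty$. ∎

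For finitely many classes, discard those of zero mass. Since $e^h\le1+e^\imath$, an independent $Y'\sim p_Y$ satisfies, for every $x$ and $t$,
$$\mathbb Ee^{h(x,Y')}\le2,\qquad\mathbb P(\imath(x,Y')>t)\le e^{-t}.\tag{4}$$
The same holds with the modalities exchanged.

Given $\phi(x,y)\ge0$, a scale $a>0$, and orthonormal vectors $e_x$, define *spikes* and *rows* by
$$S_x=\sqrt{a/p_X(x)}\;e_x,\qquad R_y=\sum_x\frac{p_X(x)\phi(x,y)}{a}\,S_x.$$
Their coordinates are nonnegative. For independent $X',X''\sim p_X$,
$$
\langle S_x,R_y\rangle=\phi(x,y),\quad
\mathbb E\langle S_{X'},S_{X''}\rangle=a,\quad
\langle R_y,R_{y'}\rangle=\frac{\mathbb E\,\phi(X',y)\phi(X',y')}a.\tag{5}
$$

**Lemma A.2 (Loss estimate).** Suppose $k\le k_1+k_2$ with $k_2\ge0$, where $k_1,k_2$ are functions of the two inputs, including their private randomness. For independent inputs, suppose that $N\mathbb Ek_2\le c_0$ and that $e^{k_1}$ has conditional mean at most $2$ given either input. If the positive logit is at least $\sigma\in[0,\Lambda]$, a function of the positive pair, then
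$$\mathcal L_N\le\Lambda-\mathbb E\sigma+c_0+\log3.$$

*Proof.* Index the negatives by $j$. In either direction, the loss is at most
$$\sum_jk_{2,j}+\log\Big(1+e^{-\sigma}\sum_je^{k_{1,j}}\Big).$$
Given the positive pair, Jensen's inequality bounds the mean of the second term by $\log(1+2Ne^{-\sigma})\le\log3+\Lambda-\sigma$. ∎

### A.2 Tools for the Lower Bounds

**Lemma A.3 (Pointwise baseline).** All encoders satisfy $\mathbb E(\Lambda-h-\ell_j)_+\le1$ for $j=1,2$.

*Proof.* The quantity $e^{-\ell_j}$ is the softmax weight of the positive. If the positive pair were drawn from $p_X\otimes p_Y$, its mean would be $1/(N+1)$ by exchangeability. A change of measure gives $\mathbb Ee^{\Lambda-\imath-\ell_j}\le1$. Whenever $\Lambda-h-\ell_j>0$, we have $h<\Lambda$ and hence $h\ge\imath$. Now use $t_+\le e^t$. ∎

The next two lemmas concern finitely many classes.

**Lemma A.4 (Thinning the negatives).** Let $E$ be an event of positive probability determined by the positive pair. Let $\gamma\in(0,1]$, and let $\nu_x$ be probability measures with $q_2\ge\gamma\nu_x$ for every $x$ possible on $E$. Given the positive pair, draw $\hat W\sim\nu_X$, and set
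$$\Gamma=\mathbb E[k(Z,\hat W)-k(Z,W)\mid E].$$
Then
$$\mathbb E[\ell_1\mid E]\ge\log(N\gamma)-\Gamma_-,\tag{6}$$
$$\mathbb E[\ell_1\mid E]\ge\tfrac12\min\{1,N\gamma\}\,\Gamma_+.\tag{7}$$
The symmetric statement holds for $\ell_2$.

*Proof.* Write $q_2=\gamma\nu_x+(1-\gamma)\nu_x'$. Generate each negative by tossing an independent $\gamma$-coin and sampling from $\nu_X$ on heads and $\nu_X'$ on tails. The number of heads $B\sim\mathrm{Bin}(N,\gamma)$ is independent of the positive pair.

Condition on $E$ and the coins, and drop the tails from the sum in $\ell_1$. By convexity of log-sum-exp, the conditional mean loss is at least $\log(1+Be^\Gamma)$. This is at least $\log(1+B)-\Gamma_-$, and
$$\mathbb E\log(1+B)\ge-\log\mathbb E\frac1{1+B}\ge\log((N+1)\gamma).$$
This proves (6). Also $\log(1+Be^\Gamma)\ge\mathbf 1\{B\ge1\}\Gamma_+$, and $\mathbb P(B\ge1)\ge1-e^{-N\gamma}\ge\frac12\min\{1,N\gamma\}$. This proves (7). ∎

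The maximal correlation $\rho$ is the largest correlation between a real function of $X$ and a real function of $Y$. It equals the second singular value of the matrix $r(x,y)/\sqrt{p_X(x)p_Y(y)}$, or zero if there is none (Witsenhausen, 1975).

**Lemma A.5 (Second moments).** Suppose $Z$ is generated from $X$, and $W$ from $Y$, with independent randomness. Let $\mu_1,\mu_2$ be the means of $\psi(Z),\psi(W)$, and set
$$F_1=\mathbb E[\psi(Z)\mid X]-\mu_1,\qquad F_2=\mathbb E[\psi(W)\mid Y]-\mu_2,$$
$$V_j=\mathbb E\|F_j\|^2,\qquad C=\mathbb E\langle F_1,F_2\rangle.$$
Let $Z^+,W^+$ be fresh encodings of the same $X,Y$, and let $W^\circ$ be an independent copy of $W$. Then $C\le\rho\sqrt{V_1V_2}$, and
$$\mathbb E[k(Z,W^\circ)-k(Z,W)]=-C,\tag{8}$$
$$\mathbb E[k(Z,Z^+)+k(W,W^\circ)-2k(Z,W)]\ge V_1-2C,\tag{9}$$
$$\mathbb E[k(Z,Z^+)+k(W,W^+)-2k(Z,W)]\ge V_1+V_2-2C.\tag{10}$$

*Proof.* For the first claim, apply the definition of $\rho$ in each coordinate and sum using Cauchy–Schwarz. In (8)–(10) the terms involving $\zeta$ cancel. The remaining expected inner products are as follows.

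| Pair | $(Z,W)$ | $(Z,W^\circ)$ | $(Z,Z^+)$ | $(W,W^+)$ | $(W,W^\circ)$ |
|---|---|---|---|---|---|
| Mean | $C+\langle\mu_1,\mu_2\rangle$ | $\langle\mu_1,\mu_2\rangle$ | $V_1+\lVert\mu_1\rVert^2$ | $V_2+\lVert\mu_2\rVert^2$ | $\lVert\mu_2\rVert^2$ |

This gives (8), and it gives (9) and (10) with slack $\|\mu_1-\mu_2\|^2$. ∎

## B Proofs of the Upper Bounds

We work in the finite setting of Lemma A.1. The variables $\tilde X\sim p_X$ and $\tilde Y\sim p_Y$ are independent *decoys*, drawn from the private randomness of $g$ and $f$, respectively.

### B.1 Proof of Proposition 2.4

The lower bound follows from Lemma A.3. For the upper bound, take $\phi=h$, $Z=S_X$, and $W=R_Y$. Apply Lemma A.2 with $k_1=\sigma=h$ and $k_2=0$, using (4). ∎

### B.2 Proof of Theorem 3.1

> **Proof intuition.** Each encoder adds a decoy from the other modality, which makes the marginals equal. The extra similarities have mean $O(Te^{-T})$.

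Take $\phi=T\mathbf 1\{\imath>T\}$ and $a=Te^{-T}$. Set
$$Z=S_X+R_{\tilde Y},\qquad W=S_{\tilde X}+R_Y.$$
Both $(X,\tilde Y)$ and $(\tilde X,Y)$ have law $p_X\otimes p_Y$, so $q_1=q_2$.

By (4), $\mathbb E\phi(x,Y')\le a$ for every $x$. By (5), each of the four terms in the logit of an independent pair therefore has mean at most $a$. All logits are nonnegative, and the positive logit is at least $\phi(X,Y)$. Hence
$$\ell_1\le\sum_j\langle Z,W_j\rangle+\log\big(1+Ne^{-\phi(X,Y)}\big).$$
The mean is at most $4Na+\log(N+1)\mathbb P(\imath\le T)+Ne^{-T}$. The same holds for $\ell_2$. ∎

### B.3 Proof of Theorem 3.2

> **Proof intuition.** Only logits between two spikes are expensive. The spikes must be about $e^u$ times rarer under $q_2$ than under $q_1$, but the rows need no comparable suppression. Only one direction of KL pays $u$, which explains the factor $\frac12$.

**Step 1: Construction.** Let $U$ take values $u_1,u_2\ge0$ with probabilities $\nu_1,\nu_2$, where $\mathbb EU=2D$. In two orthogonal blocks $j=1,2$, build spikes $S_{x,j}$ and rows $R_{y,j}$ from
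$$\phi_j=h\,\mathbf 1\{\imath>\Lambda-u_j\},\qquad a_j=2\Lambda e^{u_j}/N.$$
Put $R_y=R_{y,1}+R_{y,2}$. By (4), $\mathbb E\phi_j(X',y)\le a_j/2$. Thus $R_y$ is a convex combination of spikes and the origin. Define
$$
Z=\begin{cases}S_{X,j}&\text{with probability }(1-1/\Lambda)\nu_j,\\R_{\tilde Y}&\text{otherwise,}\end{cases}
\qquad
W=\begin{cases}S_{\tilde X,j}&\text{with probability }\nu_je^{-u_j}/\Lambda,\\R_Y&\text{otherwise.}\end{cases}
$$

**Step 2: Divergence.** Treat differently labelled outputs as distinct, which can only increase KL. The ratio $q_1/q_2$ is at most $\Lambda e^{u_j}$ on spikes of block $j$, and at most $1$ on rows. The ratio $q_2/q_1$ is at most $\Lambda$ everywhere. Therefore
$$\mathrm{KL}(q_1\|q_2)\le2D+\log\Lambda,\qquad\mathrm{KL}(q_2\|q_1)\le\log\Lambda.$$

**Step 3: Loss.** Let $k_2$ be the logit when both outputs are spikes, and zero otherwise. Put $k_1=k-k_2$. For independent inputs, (5) gives
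$$N\mathbb Ek_2\le N\sum_j\nu_j^2e^{-u_j}a_j/\Lambda\le2.$$
By (4), both $\mathbb Ee^{\langle S_{x,j},R_{Y'}\rangle}$ and $\mathbb Ee^{\langle R_y,S_{X',j}\rangle}$ are at most $2$. Since $R_y$ is a convex combination of spikes and the origin, convexity also gives $\mathbb Ee^{\langle R_y,R_{Y'}\rangle}\le2$. So $e^{k_1}$ has conditional mean at most $2$ given either input.

Take $\sigma=\phi_j(X,Y)$ when neither encoder uses its decoy and $Z$ uses block $j$. Otherwise take $\sigma=0$. A decoy is used with probability at most $2/\Lambda$, so
$$\mathbb E\sigma\ge\mathbb Eh-\mathbb EG(U)-2.$$
Lemma A.2 yields $\mathcal L_N\le A+\mathbb EG(U)+4+\log3$. Take the infimum over $U$. ∎

### B.4 Proof of Theorem 3.3

> **Proof intuition.** Each output lies in a component common to both marginals with probability $\eta$. A pair loses its information only if both outputs do.

Let $(Z_0,W_0)$ be the construction of Theorem 3.1 with $T=\Lambda+\log\Lambda$. For independent inputs,
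$$N\mathbb E\langle Z_0,W_0\rangle\le4T/\Lambda\le4(1+1/e)<5.5.$$
Let $S_x,R_y$ be spikes and rows for $\phi=h$ at a large scale $a$. Let $S'_y,R'_x$ be the same construction with the modalities exchanged, so that $\langle R'_x,S'_y\rangle=h(x,y)$. Let $\epsilon_1,\epsilon_2$ be private bits, each zero with probability $\eta$. Using the same decoys as in $(Z_0,W_0)$, set
$$
\begin{aligned}
Z&=\big(Z_0,\ \ \epsilon_1S_X+R_{\tilde Y},\ \ R'_X,\ \ \epsilon_1S_X\big),\\
W&=\big(W_0,\ \ R_Y,\ \ \epsilon_2S'_Y+R'_{\tilde X},\ \ -\epsilon_2R_Y\big).
\end{aligned}
$$
Given $\epsilon_1=0$, $Z$ is a function of $(X,\tilde Y)$. Given $\epsilon_2=0$, $W$ is the same function of $(\tilde X,Y)$. Hence $\mathrm{Ov}\ge\eta$. By (5),
$$\langle Z,W\rangle=\langle Z_0,W_0\rangle+(\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2)\,h+\varepsilon,\qquad0\le\varepsilon\le2\Lambda^2/a.$$

Apply Lemma A.2 with $k_1=h$ and $k_2=\langle Z_0,W_0\rangle+\varepsilon$. For large $a$ we may take $c_0=5.6$. Take $\sigma=0$ when $\epsilon_1=\epsilon_2=0$ and $\imath\le T$, and $\sigma=h$ otherwise. Then $\mathbb E\sigma=\mathbb Eh-\eta^2G(-\log\Lambda)$, and $5.6+\log3<7$. ∎

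## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4.2

**(a)** Let $v$ be the probability vector of $\xi$, and let $T_i=\{t:v_t\in(e^{-i-1},e^{-i}]\}$. Each layer is a convolution matrix, so its row and column sums are constant. The characters of $\mathbb F_2^m$ form an orthogonal eigenbasis. A nontrivial character $\chi$ has eigenvalue
$$\Sigma=\sum_{t\in T_i}v_t\,\chi(\varpi(t)).$$

For uniform $\varpi$, the signs $\chi(\varpi(t))$ form a random permutation of a balanced sign vector. A randomly permuted vector is negatively associated. In particular, the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of their means (Joag-Dev and Proschan, 1983). For $s\ge0$, therefore,
$$\mathbb Ee^{s\Sigma}\le\prod_{t\in T_i}\cosh(sv_t)\le\exp(s^2e^{-i}/2).$$
The law of $\Sigma$ is symmetric, so $\mathbb P(|\Sigma|>\Lambda e^{-i/2})\le2e^{-\Lambda^2/2}\le2N^{-7}$. A union bound over at most $N(\Lambda+1)$ pairs $(\chi,i)$ proves (a).

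**(b)** Let $\nu_i=\mathbb P(\lfloor\Lambda-h_0\rfloor=i)$. For each $i$ with $\nu_i>0$, spread mass $\nu_i$ evenly over $\lceil\nu_ie^i/4\rceil$ new points. This uses at most $N/4+\Lambda+1\le n$ points. Each point of group $i$ has mass between $\min\{\nu_i,2e^{-i}\}$ and $4e^{-i}$.

Couple $\xi$ and $h_0$ through the group index $i$, so that $\Lambda-i\in[h_0,h_0+1)$. If $\nu_i\ge\Lambda^{-2}$, then $\imath=\log(nv_\xi)$ satisfies
$$h_0-\log2-2\log\Lambda\le\imath\le h_0+1+\log4.$$
Clipping $\imath$ to $[0,\Lambda]$ does not increase its distance from $h_0$. The remaining groups have total mass at most $(\Lambda+1)/\Lambda^2\le2/\Lambda$. ∎

### C.2 Proof of Theorem 4.3

> **Proof intuition.** We sort positive pairs by their layer and by the likelihood ratios of their two embeddings. If both ratios are small, each anchor meets negatives resembling itself often enough to bound the variance of its embedding. Expansion then bounds the covariance of the positive pair, so the loss on these pairs is nearly $\log N$.

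The right side of (1) is at most $\Lambda$, so we may assume $\mathcal L_N\le\Lambda$. Put
$$b=\log(N/n)\ge0,\qquad\kappa=30\log\Lambda,\qquad\theta=\Lambda^{-4}.$$

**Step 1: Blocked triples.** Define the types $\mathsf s(z)=\lceil d(z)_+\rceil$ and $\mathsf t(w)=\lceil d(w)_-\rceil$. For finite $s,t$,
$$q_2\ge e^{-s}q_1\ \text{ on }\{\mathsf s=s\},\qquad q_1\ge e^{-t}q_2\ \text{ on }\{\mathsf t=t\}.\tag{11}$$
Let $\mathsf i$ be the layer of $(X,Y)$. Call a triple of nonnegative integers $(i,s,t)$ *blocked* if
$$i\le\log n,\qquad\pi_i>0,\qquad s+t\le b+i-\kappa.$$
A blocked triple has $s,t\le\Lambda-\kappa$, so there are at most $2\Lambda^3$ of them.

It also has $i\ge\kappa-1$. If $N\le2n$, this follows from $i\ge\kappa-b$. Otherwise the nonempty layer $i$ satisfies $e^{-i-1}<\Lambda^{-30}$. Consequently,
$$(s-b)_++(t-b)_+\le(s+t-b)_+\le i-\kappa+1.\tag{12}$$
Let $\mathcal B$ be the event that $(\mathsf i,\mathsf s(Z),\mathsf t(W))$ is blocked.

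**Step 2: Pruning to expanding cells.** Fix a blocked triple. Set
$$\alpha(x)=\mathbb P(\mathsf s(Z)=s\mid X=x),\qquad\beta(y)=\mathbb P(\mathsf t(W)=t\mid Y=y),$$
and $\omega(x,y)=\alpha(x)P_i(x,y)\beta(y)$. The probability of observing this triple together with the classes $(x,y)$ is $\omega(x,y)/n$.

Repeatedly delete a row or column of $\omega$ whose current sum is below $\theta$. There are at most $2n$ deletions, so they remove probability at most $2\theta$. Let $E$ be the event that the triple occurs and both $X$ and $Y$ survive. Call $E$ a *cell* if $\mathbb P(E)\ge\theta$. The cells are disjoint, and their union $\mathcal C\subseteq\mathcal B$ satisfies
$$\mathbb P(\mathcal B\setminus\mathcal C)\le3\theta\cdot2\Lambda^3=6/\Lambda.\tag{13}$$

Fix a cell $E$, with surviving row and column sums $\omega_1(x),\omega_2(y)\ge\theta$. In particular, $\alpha(x),\beta(y)\ge\theta$ for surviving classes. The maximal correlation $\rho_E$ of $(X,Y)$ given $E$ is the second singular value of $\omega(x,y)/\sqrt{\omega_1(x)\omega_2(y)}$. Replacing $P_i$ by $\pi_i\mathbf 1\mathbf 1^\top/n$ in the numerator gives a matrix of rank one, at operator distance at most $\Lambda e^{-i/2}/\theta$. Hence
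$$\rho_E\le\Lambda^5e^{-i/2}.\tag{14}$$

**Step 3: Bounding the variances on a cell.** Given $E$ and $(X,Y)=(x,y)$, the embeddings are independent. The law of $Z$ is $\nu_x=\mathrm{Law}(Z\mid X=x,\mathsf s(Z)=s)$, and the law of $W$ likewise depends only on $y$. So Lemma A.5 applies under $\mathbb P(\cdot\mid E)$. Let $V_1,V_2,C$ refer to this conditional law. By (11),
$$q_2\ge\frac{\theta e^{-s}}n\,\nu_x\ \text{ for surviving }x,\qquad q_1\ge\theta e^{-t}\,\mathrm{Law}(W\mid E).$$

Apply (7) to $\ell_1$ with the first inequality, where $N\gamma=\theta e^{b-s}$. Apply it to $\ell_2$ with the second, where $N\gamma\ge\theta$ because $t\le\Lambda$. This gives
$$
\begin{aligned}
\mathbb E[k(Z,Z^+)-k(Z,W)\mid E]&\le2\theta^{-1}e^{(s-b)_+}\,\mathbb E[\ell_1\mid E],\\
\mathbb E[k(W,W^\circ)-k(Z,W)\mid E]&\le2\theta^{-1}\,\mathbb E[\ell_2\mid E].
\end{aligned}
$$
The losses are nonnegative, so $\mathbb E[\ell_1+\ell_2\mid E]\le2\Lambda/\theta$. Adding the two inequalities and using (9),
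$$V_1\le2C+K_1,\qquad K_1=4\Lambda^9e^{(s-b)_+}.$$
Symmetrically, $V_2\le2C+K_2$ with $K_2=4\Lambda^9e^{(t-b)_+}$.

**Step 4: The loss on a cell.** Suppose $C>1$. Then $V_j\le2CK_j$ for $j=1,2$. Lemma A.5, (12), and (14) give
$$
C\le2C\rho_E\sqrt{K_1K_2}\le8C\Lambda^{14}e^{(1-\kappa)/2}=\frac{8\sqrt e}{\Lambda}\,C<C,
$$
since $\Lambda\ge14$. This contradiction shows that $C\le1$.

We also have $q_2\ge\theta\,\mathrm{Law}(W\mid E)$, and likewise for $q_1$. By (6) and (8),
$$\mathbb E[\ell_j\mid E]\ge\Lambda-4\log\Lambda-1,\qquad j=1,2.$$
Use this bound on $\mathcal C$ and Lemma A.3 outside $\mathcal C$. Together with (13), this yields
$$\mathcal L_N\ge A+\mathbb E[h;\mathcal C]-4\log\Lambda-2\ge A+\mathbb E[h;\mathcal B]-4\log\Lambda-8.\tag{15}$$

**Step 5: Decoupling the types from the layer.** Take $Z',W'$ independent of the positive pair, and let $\mathcal B'$ be the event that $(\mathsf i,\mathsf s(Z'),\mathsf t(W'))$ is blocked.

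A given blocked triple has probability $\alpha^\top P_i\beta/n$ for the positive pair. In the decoupled version it has probability $\alpha^\top(\pi_i\mathbf 1\mathbf 1^\top/n)\beta/n$. Since $\|\alpha\|,\|\beta\|\le\sqrt n$, these differ by at most $\Lambda e^{-i/2}\le\sqrt e\,\Lambda^{-14}$. On a layer $i\le\log n$ we have $\log n-i-1\le h\le\log n-i\le\Lambda$. Summing over blocked triples gives
$$\mathbb E[h;\mathcal B]\ge\mathbb E[h;\mathcal B']-1-2\sqrt e\,\Lambda^{-10}\ge\mathbb E[h;\mathcal B']-2.\tag{16}$$

Now suppose $h>0$ and $\imath\le\Lambda-\Delta-\kappa-3$. Then $\mathsf i\le\log n$ and $\imath>\log n-\mathsf i-1$. Therefore
$$\mathsf s(Z')+\mathsf t(W')\le\Delta+2\le\Lambda-\imath-\kappa-1<b+\mathsf i-\kappa,$$
so $\mathcal B'$ occurs. By independence, $\mathbb E[h;\mathcal B']\ge\mathbb EG(\Delta+\kappa+3)$. Combining this with (15) and (16) proves (1).

**Step 6: KL and overlap.** The inequality $t_+\le e^{t-1}$ gives $\mathbb E_{q_1}d_-\le1/e$ and $\mathbb E_{q_2}d_+\le1/e$. Thus $\mathbb E\Delta\le2D^{\rm Sym}+1$. Since $\breve G\le G$ is convex and nonincreasing, Jensen's inequality turns (1) into (2).

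If $\mathrm{Ov}\ge\eta$, then
$$\eta\le q_1(d\le\log\Lambda)+q_2(d>\log\Lambda)\le q_1(d\le\log\Lambda)+1/\Lambda.$$
Similarly, $q_2(-d\le\log\Lambda)\ge\eta-1/\Lambda$. By independence,
$$\mathbb P(\Delta\le2\log\Lambda)\ge(\eta-1/\Lambda)_+^2\ge\eta^2-2/\Lambda.$$
As $0\le G\le\Lambda$, inequality (3) follows from (1). ∎

### C.3 Proofs of Corollaries 4.4 and 4.5

Here $A=\Lambda-I$ and $G(u)=I\,\mathbf 1\{u\le A\}$, so $\breve G(u)=I(1-u/A)_+$. Its Lipschitz constant $I/A$ stays bounded, so every shift of size $O(\log\Lambda)$ changes it by $o(\Lambda)$. For large $N$ we also have $G(-\log\Lambda)=G(32\log\Lambda+3)=I$. Corollary 4.4 now follows from Proposition 2.4 and Theorems 3.2, 3.3, and 4.3. For budgets below $\log\Lambda$, use equal constant encoders for the upper bound.

For Corollary 4.5, let
$$\Psi(\delta)=c+(1-c)(1-2\delta/c)_++\lambda\delta.$$
By uniform convergence, the regularized infimum divided by $\Lambda$ tends to $\min\Psi$, and near-minimizers satisfy $\Psi(D^{\rm Sym}/\Lambda)\to\min\Psi$. The function $\Psi$ is continuous and tends to infinity. Its unique minimizer is $c/2$ when $\lambda<\lambda_*$, and $0$ when $\lambda>\lambda_*$.

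This determines the limit of $D^{\rm Sym}/\Lambda$, and subtracting the penalty determines the limit of $\mathcal L_N/\Lambda$. In the first case $\mathcal L_N/\Lambda\to c$, so the overlap formula forces $\mathrm{Ov}\to0$. ∎

### C.4 Proof of Proposition 4.6

Use the notation of Lemma A.5. Jensen's inequality and (8) give $\mathcal S\le C$. This settles the case $\rho=0$, so we may assume $D^{\rm Sym}<\infty$.

Apply the Gibbs variational inequality $\log\int e^\phi\,dq\ge\int\phi\,d\nu-\mathrm{KL}(\nu\|q)$ with $q=q_2$, $\phi=k(Z,\cdot)$, and $\nu=\mathrm{Law}(Z\mid X)$. Averaging gives
$$\mathbb E\log\!\int e^{k(Z,w)}q_2(dw)\ge\mathbb Ek(Z,Z^+)-I(X;Z)-\mathrm{KL}(q_1\|q_2).$$
Use $I(X;Z)\le H(X)$, add the symmetric inequality, and apply (10):
$$\mathcal S\le C-\frac{V_1+V_2}2+\frac{H(X)+H(Y)}2+D^{\rm Sym}.$$
Take $\rho$ times this bound plus $1-\rho$ times the bound $\mathcal S\le C$. Since $C\le\rho(V_1+V_2)/2$, the claim follows. ∎

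## D Discussion

**Assumption 2.2 cannot be dropped.** Consider the indefinite symmetric form
$$k((z,z'),(w,w'))=\langle z,w'\rangle+\langle z',w\rangle.$$
For finitely many classes and $\phi=h$, take $Z=(S_X,R_{\tilde Y})$ and $W=(S_{\tilde X},R_Y)$. The marginals are identical, and the logit is $h(X,Y)+h(\tilde X,\tilde Y)$. For independent inputs, its exponential has conditional mean at most $4$ by (4). The proof of Lemma A.2 then gives $\mathcal L_N\le A+\log5$.

**The centroid gap obeys no such lower bound.** In Step 1 of Lemma A.1, taking $\tau$ small and then $M$ large brings both centroids arbitrarily close to the origin at negligible cost. The centroid gap can therefore vanish while the modalities remain almost perfectly distinguishable.

**Limitations.** The constants in Theorem 4.3 are not optimized, and it is informative only asymptotically. It assumes at most $N$ classes, with unrestricted nuisance variation within each class. The frontier is exact to first order for scrambled laws, but structured data may need less divergence. The constructions may require large dimension and low temperature. All results concern the population contrastive loss, and make no claim about training dynamics or downstream accuracy.
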